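# The Limits of Diffusion Kernels for Ranking Information Sources in Regular Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network Infusion (NI) ranks the possible sources of a diffusion by summing a kernel over the infected nodes. It is known to be optimal in expectation on regular trees. We determine how well any such method can rank the true source. Consider susceptible-infected diffusion with exponential delays on the infinite tree of degree $b+1\ge3$, and add the scores from a fixed number $q$ of independent late snapshots. We prove that every real distance kernel chosen before seeing the data gives the source rank at least $K$ with probability at least
$$\exp\Big(-(1+o(1))\frac{\log^2K}{2\log b}\Big).$$
This bound is sharp as the observation time tends to infinity, and its exponent does not depend on $q$. Minimum-error NI attains it when run with a suitably overstated time, and misses it when run with the true time. The exact likelihood has an exponent more than $q$ times as large. Thus no such kernel matches the likelihood, even with one snapshot, and the gap grows at least linearly in $q$.

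## 1 Introduction

A virus or a rumor often reaches many nodes of a network before anyone asks where it began. An investigator then wants a short list of nodes that is very likely to contain the source. For susceptible-infected (SI) diffusion on a regular tree, the likelihood of a candidate is proportional to its rumor centrality [2]. The shortest list with error probability $\varepsilon$ has size $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ [5].

Likelihoods are difficult to compute on general networks. Feizi, Médard, Quon, Kellis and Duffy [1] proposed Network Infusion (NI), which uses a score with one term for each observed node. These terms come from a diffusion kernel. On regular trees, they proved that the source has the best *expected* score under both of their algorithms, NI-ML and NI-ME. For NI-ME this holds for every value of the kernel's time parameter. They evaluated the methods by the rank of the source, using one or several independent snapshots, and suggested designing further kernels.

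We ask how far kernel design can go, and answer the question on regular trees with exponential delays. For a fixed number of late snapshots, we prove the following.

1. All kernels chosen before seeing the data obey one lower bound on the tail of the rank of the source. Adding scores over independent snapshots does not improve its exponent (Theorem 1).
2. The exponent of NI-ME depends on its time parameter. One choice attains the lower bound, and it exceeds the true time (Theorem 2).
3. NI-ML with the true time has a much heavier tail, while the exact likelihood has a strictly better exponent than every such kernel (Propositions 1 and 2).

The lower bound requires no positivity, monotonicity or growth condition. Its key idea is to compare a kernel with its own noise. We locate the branch of the tree on which the kernel is noisiest and arrange for many copies of that noise to hide the advantage of the source. The proofs are in the Appendix.

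## 2 Problem Setup, Difficulties, and Prior Work

### 2.1 Source Ranking Problem Setup

Let $G$ be the infinite tree in which every node has degree $b+1$, where $b\ge2$. Edges have independent exponential delays of mean one. The infection time $T(v)$ is the total delay along the path from the source $o$ to $v$. A node at distance $r$ from $o$ is infected by time $t$ with probability
$$F(r,t)=\Pr(\mathrm{Poisson}(t)\ge r).$$
We observe the infected sets $V_1,\dots,V_q$ at time $t$ of $q$ independent diffusions from $o$. The *candidates* are the nodes of $\bigcap_lV_l$. Throughout, $b$ and $q$ are fixed and logarithms are natural.

**Definition 1 (Kernel score and rank).** A *kernel* is any function $f:\{0,1,\dots\}\to\mathbb R$. It may depend on $b$, $q$, $t$ and the desired list size, but not on the snapshots. The score of a candidate $i$ and the rank of the source are
$$S(i)=\sum_{l=1}^q\sum_{v\in V_l}f(d(i,v)),\qquad R=\#\{\text{candidates }i:S(i)\ge S(o)\}.$$

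Breaking ties at random would not change our exponents: if $R\ge2K$, the randomized rank is at least $K$ with probability at least $1/2$.

Both NI algorithms have this form. A tree has only one path between two nodes, and on $G$ a convergent sum of a function of $d(i,v)$ over all $v$ does not depend on $i$. Discarding such constants, with time parameter $t'$:

- NI-ME uses $f(r)=F(r,t')$, whatever weights it gives to the two error types.
- NI-ML uses $f(0)=0$ and $f(r)=\log\frac{F(r,t')}{1-F(r,t')}$ for $r\ge1$.

Distance, harmonic, decay and degree centrality are also kernel scores.

### 2.2 Difficulties of the Source Ranking Problem

**Remark 1.** One might expect $q$ independent snapshots to multiply the error exponent by $q$. However, delaying an entire diffusion by time $x$ costs only $e^{-O(x)}$ in probability, whereas the errors of interest have probability $e^{-\Theta(x^2)}$ with $x$ of order $\log K$. For NI-ME, such a delay makes the scores from one snapshot negligible. A sum can therefore be misled by one bad snapshot and $q-1$ delayed ones.

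**Remark 2.** For a general kernel, a delay may increase a score or reverse its sign. The kernel may oscillate, change arbitrarily with $t$, or depend mainly on the most distant infected nodes. A lower bound for all kernels therefore cannot rely on a limit theorem for the scores.

### 2.3 Prior Work

Shah and Zaman [2] introduced rumor centrality, and Wang et al. [8] extended it to independent snapshots. Bubeck, Devroye and Lugosi [3] studied confidence sets for the root of a growing tree. Khim and Loh [4] obtained sets of size $\exp(O(L/\log L))$ on regular trees, where $L=\log(1/\varepsilon)$. Crane and Xu [6] proved the optimality of the likelihood ranking. Addario-Berry et al. [5] showed that it achieves $\exp(O(\sqrt L))$ with a constant independent of the degree, and that the order $\sqrt L$ is necessary. Coll Josifov, Devroye and Lugosi [7] compared the rank of the root under five particular centralities in random recursive trees.

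These works concern particular scores or unrestricted estimators. Here we optimize over the whole class of kernels and find its leading constant. Our lower bound borrows two ideas. A long initial path with suppressed side branches appears in the lower bounds of [3], [5]. Pairing branches by the reflection that exchanges two nodes appears in the proof of Theorem 2 of [1].

## 3 Main Results

### 3.1 A Lower Bound for All Kernels

**Theorem 1.** *There is a constant $C=C(b,q)$ such that, for all $K\ge C$, all $t\ge C\log K$ and every kernel $f$,*
$$\Pr(R\ge K)\ge\exp\Big(-\frac{\log^2K}{2\log b}-C(\log K)^{9/5}\Big).$$

### 3.2 An Optimal Kernel

For $1/b<\kappa<b$, define
$$\lambda=\sqrt{b\kappa}-1,\qquad\mu=\tfrac12\log(b/\kappa),\qquad s=\frac\mu\lambda,\qquad s_*=\frac{\log b}{b-1}.$$
Note that $1/b<s_*<1$.

**Theorem 2.** *Fix $\kappa\in(1/b,b)$ and run NI-ME with $t'=\kappa t$. As $t\to\infty$, the lower and upper limits of $\log\Pr(R\ge K)$ are both*
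$$-\min\Big(\frac s{s_*},\frac{s_*}s\Big)\frac{\log^2K}{2\log b}+O\big(\log K\,(\log\log K)^2\big).$$

As $\kappa$ increases, $s$ decreases continuously from $\infty$ to $0$. At $\kappa=1$ we have $s/s_*=(1+\sqrt b)/2>1$. Hence exactly one value $\kappa_*$ in this range attains the exponent of Theorem 1, and $\kappa_*>1$. For $b=2$, it is about $1.06$.

### 3.3 NI-ML and the Exact Likelihood

**Proposition 1.** *For NI-ML with $t'=t$,*
$$\liminf_{t\to\infty}\Pr(R\ge K)\ge\exp(-O(\log K\log\log K)).$$

The next bound serves as a benchmark. Let $R_{\rm lik}$ be the rank of the source under the joint likelihood of the snapshots, and put
$$\gamma_q=\frac{q(b^{1/q}-1)-\log b}{b-1}.$$

**Proposition 2.** *As $K\to\infty$,*
$$\limsup_{t\to\infty}\Pr(R_{\rm lik}\ge K)\le\exp\Big(-(1-o(1))\frac{\log^2K}{4\gamma_q}\Big).$$
*Moreover, $1/(4\gamma_q)>q/(2\log b)$ for all $b\ge2$ and $q\ge1$.*

## 4 Performance Comparison

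Let $K(\varepsilon)$ be the least $K$ for which a method satisfies $\limsup_t\Pr(R>K)\le\varepsilon$. With $L=\log(1/\varepsilon)$, our results give the following values, up to factors $1+o(1)$ as $\varepsilon\to0$.

| Method | $\log K(\varepsilon)$ | $b=2,\ q=1$ | $b=2,\ q=5$ |
|---|---|---|---|
| NI-ML, true time | $\Omega(L/\log L)$ | $\gg\sqrt L$ | $\gg\sqrt L$ |
| NI-ME, true time | $\sqrt{(1+\sqrt b)L\log b}$ | $1.29\sqrt L$ | $1.29\sqrt L$ |
| Best kernel | $\sqrt{2L\log b}$ | $1.18\sqrt L$ | $1.18\sqrt L$ |
| Exact likelihood | $\le2\sqrt{\gamma_qL}$ | $\le1.11\sqrt L$ | $\le0.45\sqrt L$ |

A kernel score therefore achieves the optimal order $\sqrt L$ of [5], but not the optimal constant. The best kernel's constant grows without bound with the degree, while the likelihood's stays below $2$.

## 5 Discussion

Mean-field optimality does not distinguish between NI-ML and the versions of NI-ME, but their ranks behave very differently. Adjusting the time parameter of NI-ME already gives the best exponent available to any kernel. Further improvement requires leaving the class of Definition 1.

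Our results concern the tail of the rank for fixed $q$. Extra snapshots may still improve lower-order terms and the probability of ranking the source first. The lower bound also does not cover kernels selected from the data, such as those with the estimated time parameter used in the experiments of [1]. We leave that case open.

## Appendix: Proofs

### A.1 Preliminaries

Positive constants $c,C$ may change from line to line and depend only on $b$, $q$ and, where relevant, $\kappa$. The integer $n$ is always large.

A *branch* consists of an edge $(u,u')$ directed away from $o$, the node $u'$, and all descendants of $u'$. Its *base* is $u$, and its nodes have *depth* $|v|=d(u,v)\ge1$. To *hold* the branch until $\delta\ge T(u)$ is to require $T(u')>\delta$. Given $T(u)$, this has probability $e^{-(\delta-T(u))}$. By memorylessness, the branch then evolves afresh from time $\delta$, independently of disjoint branches. We say that it *starts* at $\delta$.

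We use three elementary facts. First, if $0\le N\le B$, then
$$\Pr(N\ge\mathbb EN/2)\ge\mathbb EN/(2B).\tag{1}$$

Second, the number $N(y)$ of infected nodes in a branch of age $y$ is a birth process with rate $1+(b-1)N$. The sum of $b-1$ independent copies is geometric, and is at least $k$ with probability $(1-e^{-(b-1)y})^k$. Thus
$$\Pr\big(N(y)\ge xe^{(b-1)y}\big)\le e^{-x},\qquad\Pr\big(N(y)\ge ce^{(b-1)y}\big)\ge c\quad(\text{the latter for }y\ge1).\tag{2}$$

Third, for fixed $\theta>1$,
$$F(r,y)=e^{(\theta-1)y}\theta^{-r}\rho_{\theta,y}(r),\qquad\rho_{\theta,y}(r)=\sum_{g\ge0}\theta^{-g}\Pr(\mathrm{Poisson}(\theta y)=r+g).\tag{3}$$
Here $\sum_r\rho_{\theta,y}(r)\le C$ and $\rho_{\theta,y}(r)\le C/\sqrt y$. For large $y$ and $|r-\theta y|=O(\sqrt y)$, also $\rho_{\theta,y}(r)\ge c/\sqrt y$.

### A.2 Proof of Theorem 1

Set
$$j=\lceil\log^2n\rceil,\quad w=\lceil n^{2/5}\rceil,\quad H=6bn,\quad D=8bn+3,\quad\eta=n^{-5},$$
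$$\varphi(k)=j+2+\lceil s_*(n-k)_+\rceil,$$
and assume $t\ge H+1$. No constant in this proof depends on $f$ or $t$.

**Pairing branches.** For a branch starting at $\delta$, define
$$Z(k,m,\delta)=\sum_v\big[f(k+|v|)-f(m+|v|)\big],$$
where the sum is over its nodes infected by time $t$.

Let $i$ be at distance $D$ from $o$. For each *position* $0\le k<D/2$, let $o_k$ and $i_k$ be the nodes of the connecting path at distance $k$ from $o$ and $i$, respectively. Each has $b-1$ side branches, or $b$ if $k=0$. In each diffusion, pair the side branches at $i_k$ with those at $o_k$.

If the whole path is infected, its nodes contribute zero to $S(i)-S(o)$. A pair with starting times $\delta,\delta'$ contributes
$$Z(k,D-k,\delta)-Z'(k,D-k,\delta'),\tag{4}$$
where the prime denotes an independent branch.

**The noisiest branch.** The *spread* of a random variable $Z$ is the least $x\ge0$ with $\Pr(|Z-Z'|>x)\le\eta$, where $Z'$ is an independent copy. Call an integer triple $(k,m,\delta)$ *admissible* if
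$$j<k<m,\qquad k+m\in\{D+2j,\ D+2j+2\},\qquad\varphi(k)\le\delta\le H.$$
Let $\omega$ be the largest spread of $Z(k,m,\delta)$ over admissible triples, attained at $(k^*,m^*,\delta^*)$. Define
$$h=(k^*+m^*-D)/2\in\{j,j+1\},\qquad p=k^*-h,\qquad\tau=\delta^*-h.$$
Then
$$0\le p<D/2,\qquad1\le\tau\le H,\qquad\tau-1\ge s_*(n-p)-h.\tag{5}$$

Call a pair *equal* if its two starting times agree. Otherwise, call it *late* if its position satisfies $k>j$ and both starting times lie in $[\varphi(k),H]$.

**Lemma 1.** *The contribution of a late pair has absolute value at most $Cnj\omega$, except with probability at most $Cnj\eta$.*

*Proof.* Let $(k',m',u)$ be admissible. For $\delta_1\in[u,u+1]$, the law of $Z(k',m',\delta_1)$ is that of $Z(k',m',u)$ conditioned on an event of probability at least $1/e$. Hence, for $\delta_1,\delta_2\in[u,u+1]$,
$$\Pr\big(|Z(k',m',\delta_1)-Z'(k',m',\delta_2)|>\omega\big)\le e^2\eta.$$
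Inserting independent copies at intermediate integer times gives, for all $\delta,\delta'\in[\varphi(k'),H]$,
$$\Pr\big(|Z(k',m',\delta)-Z'(k',m',\delta')|>(H+1)\omega\big)\le e^2(H+1)\eta.\tag{6}$$

Now put $m_r=D+2j-k-2r$. On a single branch, with the starting time omitted, we have the telescoping identity
$$Z(k,D-k)=Z(k,m_0)+\sum_{r=1}^j\big[Z(k+2r,m_r)-Z(k+2r,m_r+2)\big].$$
In each term on the right, both arguments are at least $k$ and their sum is $D+2j$ or $D+2j+2$. Exchanging the arguments only changes the sign. Since $\varphi$ is nonincreasing, (6) applies to all $2j+1$ terms. A union bound finishes the proof. ∎

Write $Q(Z;x)=\sup_y\Pr(y\le Z\le y+x)$. The Kolmogorov–Rogozin inequality [9] states that, for independent $Z_1,\dots,Z_N$ and $0<y\le x$,
$$Q\Big(\sum_rZ_r;x\Big)\le\frac{Cx}y\Big(\sum_r(1-Q(Z_r;y))\Big)^{-1/2},$$
with an absolute constant $C$.

**Lemma 2.** *If $\omega>0$, then $Q(Z(p,D-p,\tau);2n^3\omega)\le1-1/(12\sqrt h)$.*

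*Proof.* Observe the branch at time $\delta^*=\tau+h$. It has $b^h$ edges from depth $h$ to depth $h+1$. Each has exactly one infected endpoint with probability $\Pr(\mathrm{Poisson}(h)=h)\ge1/(3\sqrt h)$. By (1), with probability at least $1/(6\sqrt h)$ there are $N\ge b^h/(6\sqrt h)$ such edges.

Condition on such a state. Then $Z(p,D-p,\tau)$ is a sum of independent terms, $N$ of which are copies of $Z^*=Z(k^*,m^*,\delta^*)$. By the definition of spread,
$$Q(Z^*;\omega/2)^2\le\Pr(|Z^*-Z^{*\prime}|\le\omega/2)<1-\eta.$$
The conditional probability of any interval of length $2n^3\omega$ is therefore at most $Cn^3(N\eta)^{-1/2}$. This is below $1/2$, since $N$ grows faster than every power of $n$. ∎

**Lemma 3.** *Condition on the path infection times and on the starting times of all side branches, all at most $H$. Suppose that every pair is equal or late, and that one equal pair at position $p$ starts at $\tau$. Then $S(i)\ge S(o)$ with conditional probability at least $1/n$.*

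*Proof.* There are $O(n)$ pairs. By Lemma 1, the late pairs contribute at most $n^3\omega$ in absolute value, except with probability $n^{-2}$.

The equal pairs contribute independent symmetric variables, so their sum is symmetric. If $\omega>0$, Lemma 2 and independence show that this sum lies outside $[-n^3\omega,n^3\omega]$ with probability at least $1/(12\sqrt h)$. It thus exceeds $n^3\omega$ with probability at least $1/(24\sqrt h)$. If $\omega=0$, it is nonnegative with probability at least $1/2$. Subtracting $n^{-2}$ proves the claim. ∎

It remains to arrange the hypotheses of Lemma 3 for many nodes $i$.

**Choosing the competitors.** Put $\bar p=\min(p,n)$ and $y_0=s_*(n-\bar p)$. Define $a,a',\Delta$ as follows.

- If $p>n$, let $a=a'=\Delta=0$.
- If $p\le n$, let $a=\min(\tau-1,H-2n)$ and $\Delta=\tau-a$. Let $a'$ be the largest multiple of $w$ not exceeding $\min(a,3n)$.

In both cases,
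$$a\ge a'\ge y_0-O(w),\qquad(b-1)a'-\Delta\ge(n-\bar p)\log b-O(w).\tag{7}$$
For $p>n$ this is immediate. For $p\le n$ and $a=\tau-1$, it follows from (5). In the remaining case, $a'\ge3n-w$ and $\Delta\le2n$, so $(b-1)a'-\Delta\ge(b-1)(n-w)$.

Let $M=\bar p+ba'$. Since $bs_*>1$, we have $n-O(w)\le M\le4bn$. Fix a node $z$ at distance $D-M$ from $o$. The *competitors* are its $b^M$ descendants at distance $M$.

For $0\le k\le M$, the target infection time of $i_k$ in diffusion $l$ is
$$g_1(k)=\begin{cases}a+\bar p-k,&k\le\bar p,\\a-(k-\bar p)/b,&k\ge\bar p,\end{cases}\qquad g_l(k)=2n+M-k\quad(l\ge2).$$
All these times lie in $[0,H-w-1]$. We hold side branches according to three rules.

1. In diffusion 1, both branches of one chosen pair at position $p$ are held until $\tau$.
2. In diffusion $l$, every other side branch at a position $k\le j$ is held until $g_l(0)+w+1$.
3. Every remaining side branch, at position $k$ with base $u$, is held until $\max(\varphi(k),T(u))$.

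**An event common to all competitors.** Let $\mathcal E$ be the event that:

- in diffusion 1, the path nodes before $z$ are infected by time $1$, and $T(z)\in[g_1(M),g_1(M)+1]$;
- in every other diffusion, the path nodes after $o$, up to and including $z$, are infected during $[2n,2n+1]$;
- all side branches based before $z$ are held according to the rules.

The first two requirements have probability at least $e^{-O(n\log n)}$. Each diffusion needs one delay in a prescribed interval of length $1/2$ inside $[0,H]$, and $O(n)$ delays below $1/(2D)$.

Rules 1 and 2 cost $e^{-O(nj)}$. Rule 3 costs nothing for $l\ge2$, because $\varphi<2n$. In diffusion 1, the negative logarithm of its probability is at most
$$(b-1)\sum_{k<D/2}\varphi(k)+(b-1)\sum_{M<k<D/2}\varphi(k)=\tfrac12(b-1)s_*n^2+O(nj).$$
Therefore
$$\Pr(\mathcal E)\ge\exp\big(-\tfrac12n^2\log b-O(nj)\big).\tag{8}$$

**An event for one competitor.** Condition on $\mathcal E$ and fix a competitor $i$. In each diffusion $l$, require
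$$|T(i_k)-g_l(k)|\le w+1\qquad(0\le k\le M).$$
In diffusion 1, require also $T(i_{\bar p})\le a+1$. If $p\le n$, this ensures $T(i_p)\le\tau$, as Rule 1 needs.

After $T(z)$, the infections along this path are the first $M$ arrivals of a rate-one Poisson process. In diffusion 1, it suffices to have exactly $bw$ arrivals in each of the first $a'/w$ intervals of length $w$, and exactly $w$ in each of the next $\lceil\bar p/w\rceil$. In the other diffusions, it suffices to have exactly $w$ arrivals in each of $\lceil M/w\rceil$ intervals. By Stirling's formula, the probability is at least
$$b^{-ba'}\exp\big((b-1)a'-O(n^{3/5}\log n)\big).$$

Next, hold the side branches at $i_0,\dots,i_M$ according to the rules. Rule 1 has probability at least $e^{-\Delta-O(w)}$ and Rule 2 at least $e^{-O(jw)}$. Rule 3 again costs nothing for $l\ge2$. For diffusion 1, (7) and $1/b<s_*<1$ give
$$\varphi(k)-T(i_k)\le\begin{cases}O(w)-c|k-\bar p|,&k\le\min(n,M),\\O(w)-(M-k)/b,&n<k\le M.\end{cases}$$
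The positive parts sum to $O(w^2)$, so Rule 3 costs $e^{-O(w^2)}$.

On these events, $i$ is a candidate and Lemma 3 applies. Let $N$ count the competitors that are candidates and satisfy $S(i)\ge S(o)$. By (7),
$$\mathbb E[N\mid\mathcal E]\ge b^{M-ba'}e^{(b-1)a'-\Delta-O(n^{4/5})}\ge b^ne^{-O(n^{4/5})}.$$
Choose $n=\lceil\log_bK+C(\log K)^{4/5}\rceil$ so that this is at least $2K$. Since $N\le b^M$, (1) gives $\Pr(N\ge K\mid\mathcal E)\ge e^{-O(n)}$. Together with (8), this proves Theorem 1. ∎

### A.3 Proof of Theorem 2

Let $Y(k,\delta)$ be the sum of $F(k+|v|,t')$ over the infected nodes of a branch starting at $\delta$. Put
$$A=t^{-1/2}e^{\lambda t+(e^\mu-1)t'},\qquad\hat Y(k,\delta)=\frac{Y(k,\delta)}{Ae^{-\lambda(\delta+sk)}}.$$
This normalization is suggested by the additive martingales of branching random walk [10]. We prove the estimates we need directly. Let $J=\lceil2\log_bn\rceil$.

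**Lemma 4.** *For $t$ sufficiently large in terms of $n$:*

*(a) $F(k,t')\le CAe^{-\lambda(\delta+sk)}$ whenever $\delta\le t$.*

*(b) $\Pr(\hat Y(k,\delta)>x)\le2e^{-cx}$ for all $k,\delta,x\ge0$.*

*(c) $\Pr(\hat Y(k,\delta)\ge c)\ge c$ if $k,\delta\le\sqrt t$.*

*(d) $\Pr(\hat Y(k,\delta)<e^{-\lambda y})\le e^{-y+C\log^2n}$ if $k,\delta\le\sqrt t/2$ and $y\le sn$.*

*Proof.* Part (a) follows from (3) with $\theta=e^\mu$. Since $(1+\lambda)e^\mu=b$, (3) also gives, for $\delta\le t$,
$$\mathbb EY(k,\delta)=\sum_{r\ge1}b^{r-1}F(r,t-\delta)F(k+r,t')=\frac{A\sqrt t}be^{-\lambda(\delta+sk)}\sum_{r\ge1}\rho_{1+\lambda,t-\delta}(r)\rho_{e^\mu,t'}(k+r).$$
The last sum is at most $C/\sqrt t$. Because $(1+\lambda)t=e^\mu t'$, it is at least $c/\sqrt t$ when $k,\delta\le\sqrt t$. For $\delta>t$, we have $Y=0$.

To bound $\mathbb E\hat Y^m$, expand $m-1$ of the factors as a sum over nodes. For each term, condition on the delays along the paths to its $m-1$ nodes. These paths have fewer than $m$ nodes at each depth $r\ge1$. By (a) and the bound on the mean, such a node and its side branches contribute at most $Ce^{-\mu r}$ to the conditional mean of $\hat Y$. Thus $\mathbb E\hat Y^m\le Cm\,\mathbb E\hat Y^{m-1}$, and so $\mathbb E\hat Y^m\le C^mm!$. This proves (b), and the Paley–Zygmund inequality gives (c).

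For (d), let $y'=y-C_1J$ with $C_1$ large. We may assume $y'\ge0$. The probability that some node of depth $J$ is uninfected at time $\delta+y'$ is at most
$$b^Je^{-y'}(1+y')^J\le e^{-y+C\log^2n}.$$
Otherwise, by (c), each of the $b^J\ge n^2$ branches based at that depth independently contributes at least $e^{-\lambda y}$ to $\hat Y$ with probability at least $c$. All fail with probability at most $e^{-cn^2}\le e^{-y}$. ∎

Let $x$ be large, $n=\lceil x/s\rceil$, and $\beta=\max(b-1,(\log b)/s)$.

**Upper bound: the score of the source.** Let $\sigma$ be the first time at which some diffusion has $n$ infected nodes, and condition on all states at that time. Every boundary edge begins a branch starting at $\sigma$. We may assume $\sigma\le\sqrt t/2$, since the probability of this tends to one as $t\to\infty$.

Consider the infected set of size $n$. We claim that, for each $0\le k<n$, at least $(b-1)(k+1)$ of its boundary edges have their base within distance $k+J$ of $o$. If the set does not reach distance $k+1$, all its $(b-1)n+2$ boundary edges qualify. Otherwise, take a path in the set from $o$ to distance $k+1$. Each side branch at its first $k+1$ nodes has more than $n$ nodes at depth $J$, and so contains a qualifying edge.

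We can therefore assign $b-1$ distinct boundary branches to each $k$, based within distance $k+J$ of $o$. All contributions are nonnegative, so Lemma 4(d) yields
$$\Pr\big(S(o)<Ae^{-\lambda(\sigma+x)}\big)\le\prod_{k=0}^{n-1}e^{-(b-1)(x-s(k+J))+C\log^2n}=\exp\Big(-\frac{(b-1)x^2}{2s}+O(n\log^2n)\Big).\tag{9}$$

**Upper bound: the other scores.** A candidate with $S(i)\ge Ae^{-\lambda(\sigma+x)}$ receives at least a $1/q$ fraction of this amount from one diffusion. Fix that diffusion, and let $U$ be its infected set at time $\sigma$. For $i\notin U$, let $u_0,\dots,u_m=i$ be the shortest path from $U$ to $i$. Put $T_0=0$ and $T_r=T(u_r)-\sigma$ for $r\ge1$.

The contribution to $S(i)$ splits into $O(n+m)$ terms: the nodes of $U$, the other boundary branches of $U$, the path nodes, and their side branches. There are $O(nb^m)$ choices of $i$ for each $m$. By Lemma 4(a,b) and a union bound, except with probability $e^{-n^3}$, every such $i$ receives at most
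$$C(n^3+m)^2Ae^{-\lambda\sigma}\max_re^{-\lambda(T_r+s(m-r))}.$$
A candidate with a high score must then have some $r$ with
$$T_r+s(m-r)\le x+C\log(n+m).\tag{10}$$

If $m>n^4$, (10) forces $T_{r_0}\le\sqrt m$ for $r_0=\lceil m/2\rceil$. The expected number of nodes $u_{r_0}$ with this property is at most $Cn(b\sqrt m)^{r_0}/r_0!\le e^{-m}$, which we sum over $m>n^4$.

If $m\le n^4$, the right side of (10) is at most $x'=x+C\log n$. By (2), except with probability $e^{-n^3}$, at most $Cn^4e^{(b-1)(x'-sk)}$ nodes are infected by time $\sigma+x'-sk$, for every integer $0\le k\le x'/s$. The number of nodes $i$ satisfying (10) is then at most
$$\sum_{0\le k\le x'/s}Cn^4b^ke^{(b-1)(x'-sk)}\le n^Ce^{\beta x}.$$
Adding the nodes of $U$, summing over the diffusions and using (9), we obtain
$$\limsup_t\Pr\big(R>n^Ce^{\beta x}\big)\le\exp\Big(-\frac{(b-1)x^2}{2s}+O(n\log^2n)\Big).\tag{11}$$

**Lower bound.** Fix $z$ at distance $n$ from $o$. In diffusion 1, require $T(z)\le1$, and hold the side branches of this path based at distance $k<n$ from $o$ until $1+x-sk$. In the other diffusions, hold all branches at $o$ until $x$. This event has probability at least
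$$\exp\Big(-\frac{(b-1)x^2}{2s}-O(n\log n)\Big).$$
Condition on it. By Lemma 4(a,b), we have $S(o)\le n^4Ae^{-\lambda x}$, except with probability $Cne^{-cn^3}$.

Put $y=x-C_2\log n$, with $C_2$ large. By Lemma 4(c), each of the following nodes has score above $n^4Ae^{-\lambda x}$ with probability at least $c$:

- a descendant of $z$ at distance $\lfloor y/s\rfloor$, using a branch at $z$ that does not contain it;
- a descendant of $z$ at distance $\lfloor by\rfloor$, given that it is infected by time $y+1$ in diffusion 1, using a branch based at that descendant.

There are $b^{\lfloor y/s\rfloor}$ nodes of the first kind. By Stirling's formula, the expected number of the second kind is at least $n^{-C}e^{(b-1)y}$. Thus (1) gives at least $n^{-C}e^{\beta x}$ nodes with such scores with probability at least $e^{-O(n)}$. This far exceeds $Cne^{-cn^3}$. All nodes within distance $O(n)$ of $o$ are candidates with probability tending to one as $t\to\infty$. Therefore
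$$\liminf_t\Pr\big(R\ge n^{-C}e^{\beta x}\big)\ge\exp\Big(-\frac{(b-1)x^2}{2s}-O(n\log n)\Big).\tag{12}$$

Take $x=\beta^{-1}\log K+O(\log\log K)$ in (11) and (12). The theorem follows from
$$\frac{b-1}{2s\beta^2}=\frac{\min(s/s_*,s_*/s)}{2\log b}.\qquad∎$$

### A.4 Proof of Proposition 1

Comparing consecutive Poisson probabilities shows that $f(r)-f(r+1)\to\log b$ uniformly for $|r-bt|\le2t^{2/3}$. It also gives $|f(r)-f(r+1)|\le C(r+t)$ for all $r\ge0$ and $t\ge1$. By (3) with $\theta=b$ and Poisson tail bounds, the infected nodes at distances $r$ from $o$ with $|r-bt|>t^{2/3}$ have expected total weight $o(e^{(b-1)t})$, when each has weight $r+t$. Hence, for each fixed $i$,
$$S(i)-S(o)=\log b\sum_l\sum_{v\in V_l}\big(d(o,v)-d(i,v)\big)+o\big(e^{(b-1)t}\big)$$
in probability.

Fix $z$ at distance $2n$ from $o$. In every diffusion, require $T(z)\le1$ and hold the side branches before $z$ until $C\log n$, with $C$ large. This has probability $e^{-O(n\log n)}$. By (2), with conditional probability at least $c$, the diffusions together have at least $ce^{(b-1)t}$ infected nodes below $z$ and at most $n^{-1}e^{(b-1)t}$ elsewhere.

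For a descendant $i$ at distance $n$ from $z$, the difference $d(o,v)-d(i,v)$ is at least $n$ below $z$ and at least $-3n$ elsewhere. On this event, all $b^n$ such nodes therefore outrank $o$, apart from an event whose probability vanishes as $t\to\infty$. Take $n=\lceil\log_bK\rceil$. ∎

### A.5 Proof of Proposition 2

Let $\pi(i)$ be the likelihood of candidate $i$, normalized to have sum one. Let $N_l(v)$ count the nodes of $V_l$ in the subtree rooted at $v$. The boundary size of a connected set depends only on its number of nodes, so all infection orders of a given set are equally likely. The rumor centrality formula [2] then gives
$$\frac{\pi(v)}{\pi(\text{parent of }v)}=\prod_{l=1}^q\frac{N_l(v)}{|V_l|-N_l(v)}.\tag{13}$$

We first show that, as $t\to\infty$,
$$\sum_i\pi(i)^{1/n}\le B:=n^Ce^{\gamma_qn}\tag{14}$$
holds except with probability $e^{-cn^3}+o(1)$.

Stop diffusion $l$ at the time $\sigma_l$ when it has $n^3$ infected nodes, and condition on the stopped states. We may assume $\sigma_l\le t-1$. Let $U$ be the union of the stopped sets. By (2), except with probability $e^{-cn^3}$, both of the following hold in every diffusion:

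- at least two boundary branches of its stopped set have size at least $ce^{(b-1)(t-\sigma_l)}$;
- every $v$ at distance $m\ge1$ from $U$ satisfies $N_l(v)\le C(n^3+m)e^{(b-1)(t-T(v))}$.

Let $\xi(v)$ be the sum, over all diffusions, of the remaining delays on the path from $U$ to $v$. It is a sum of $qm$ independent exponentials. The ratio (13) is at most $(n+m)^Ce^{-(b-1)\xi(v)}$. The ratios (13) decrease along paths away from $o$, and $\pi\le1$. We can therefore bound $\pi(v)$ by the product of just those ratios on the path that are below one. With $\nu=(b-1)/n$, this gives
$$\pi(v)^{1/n}\le g(v):=\exp\Big(-\nu\sum_u\big(\xi(u)-C\log\max(n^3,m)\big)_+\Big),$$
where $u$ runs over the $m$ path nodes outside $U$.

In one boundary branch of $U$, the expected sum of $g$ at depth $m$ is at most
$$\max(n^3,m)^{C\nu m}\prod_{r=1}^m\frac b{(1+\nu r)^q}.\tag{15}$$
The logarithm of the product is at most
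$$\frac1\nu\int_0^{b^{1/q}-1}\big(\log b-q\log(1+y)\big)\,dy=\gamma_qn.$$
For $m\le C_3n$, (15) is therefore at most $n^Ce^{\gamma_qn}$. For $m>C_3n$, with $C_3$ large, it is at most $e^{-2m}$, because $\prod_r(1+\nu r)\ge(\nu m/e)^m$. By Markov's inequality, depths above $n^3$ contribute less than one, except with probability $e^{-n^3}$.

Let $W$ be the sum of $g$ over depths at most $n^3$. At these depths $g\le1$, and deleting an initial segment of a path can only increase $g$. Conditioning on $k-1$ paths, as in Lemma 4, gives
$$\mathbb EW^k\le\big(Ckn^3(1+\mathbb EW)\big)^k.$$
Markov's inequality with $k=n^3$, and a union bound over the $O(n^3)$ branches, prove (14). The nodes of $U$ contribute at most $qn^3$.

Now let $\psi(i,\mathbf V)\ge0$ be any function of a node and the snapshots that is invariant under tree automorphisms. Exchange $o$ and $i$ by an automorphism, use $\Pr_i(\mathbf V)\pi(o)=\Pr_o(\mathbf V)\pi(i)$, and sum over $i$. This gives
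$$\mathbb E\,\psi(o,\mathbf V)=\mathbb E\sum_i\pi(i)\psi(i,\mathbf V).$$
Let $\psi$ indicate that (14) holds and that $i$ has likelihood rank at least $K$. Such a node has $\pi(i)^{1/n}\le B/K$. Hence
$$\limsup_t\Pr(R_{\rm lik}\ge K)\le B(B/K)^{n-1}+e^{-cn^3}.$$
Taking $n=\lceil\log K/(2\gamma_q)\rceil$ proves the tail bound.

Finally, put $y=\log b$. The identity $(b-1)q\gamma_q=\sum_{k\ge2}y^kq^{2-k}/k!$ shows that $q\gamma_q\le\gamma_1$. Also $\gamma_1=1-y/(e^y-1)<y/2$, because $(y/2)\coth(y/2)>1$. Thus $1/(4\gamma_q)>q/(2\log b)$. ∎
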